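# Robust Federated Learning: Optimal Communication and Computation with Local Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model on data held by many devices, whose distributions may differ. Reisizadeh, Farnia, Pedarsani and Jadbabaie (2020) made the model robust to these differences by giving each device its own adversary. This leads to a minimax problem with one shared minimization variable and $n$ local maximization variables. We determine the complexity of this problem when the losses are smooth, nonconvex in the model, and Polyak-Łojasiewicz (PL) in the adversary with condition number $\kappa$. We propose **Fed**erated **R**obust learning with **A**ccelerated **M**ultipliers (`FedRAM`). It finds an $\varepsilon$-stationary point with $O(\sqrt\kappa\,\varepsilon^{-2})$ communication rounds and $O(\kappa\varepsilon^{-2}+\kappa^2\sigma^2\varepsilon^{-4})$ stochastic gradients per device, with no uniform bound on data heterogeneity. The best previous federated guarantee uses $O(\kappa\varepsilon^{-2})$ rounds. We prove matching lower bounds on both counts for zero-respecting algorithms, when $\varepsilon$ is small and $2\le n\le e^\kappa$. In particular, a linear speedup in $n$ is impossible. We also show that order $\kappa\varepsilon^{-2}$ rounds are necessary when the adversary is shared. For PL-PL losses we obtain the same $\sqrt\kappa$ dependence of the number of rounds.

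## 1 Introduction

In federated learning, a server coordinates devices (nodes) that train a common model without uploading their data (McMahan et al., 2017). Messages are expensive, so each node should take many gradient steps between two communications. The nodes are also slow, so the total number of steps should remain small.

A second difficulty is that the data vary from node to node. Reisizadeh et al. (2020) model this variation by a node-dependent affine map of the inputs, and train against the worst such maps. Their algorithm, `FedRobust`, runs stochastic gradient descent ascent (SGDA) locally and periodically averages the models. Their two convergence theorems cover PL-PL and nonconvex-PL losses. With tuned step-sizes, the latter gives an $\varepsilon$-stationary point after $O(\varepsilon^{-3})$ rounds and $O(\varepsilon^{-4})$ iterations. The constants depend on a heterogeneity bound and on a radius containing the perturbations.

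Later work reduced the number of rounds to $O(\kappa\varepsilon^{-2})$ (Shen et al., 2024). This is also the number of exact gradients that a single machine needs (Pan and Li, 2026), because maximization under the PL condition cannot be accelerated. It might therefore appear to be the limit for communication as well.

We show that it is not the limit when the adversaries are local. In that case the nodes need to agree only on the model. After a proximal regularization, this agreement is a convex problem, and its Lagrange multipliers can be accelerated. The difficulty is to do so without solving the local maximizations in every round, which would multiply the computation by $\sqrt\kappa$. Our method applies momentum to the multipliers alone and moves them gradually during the local steps. The lag of the unaccelerated adversaries then acts as friction, and errors do not accumulate.

Our contributions are the following; see also Table 1.

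- We give an algorithm that reduces the best known number of rounds by a factor $\sqrt\kappa$ for nonconvex-PL losses, at the same leading computational cost (Theorem 2). The same algorithm handles PL-PL losses (Theorem 1).
- We prove that its number of rounds is optimal even with unlimited local computation (Theorem 3).
- We prove that its number of iterations is optimal even with unlimited communication (Theorem 4). To our knowledge, the term $\kappa^2\sigma^2\varepsilon^{-4}$ in this lower bound is new even for one machine.
- We prove that the $\sqrt\kappa$ saving is impossible for a shared adversary (Proposition 1).

| Method | Adversary | Rounds | Iterations |
|---|---|---|---|
| Sharma et al. (2022) | shared | $\kappa^3\varepsilon^{-3}$ | $\kappa^4\varepsilon^{-4}/n$ |
| H. Yang et al. (2022); Sharma et al. (2023) | shared | $\kappa^2\varepsilon^{-2}$ | $\kappa^4\varepsilon^{-4}/n$ |
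| Shen et al. (2024) | shared | $\kappa\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-4}/n$ |
| Reisizadeh et al. (2020); Yashwanth et al. (2026) | local | $\mathrm{poly}(\kappa)\,\varepsilon^{-3}$ | $\mathrm{poly}(\kappa)\,\varepsilon^{-4}$ |
| J. Yang et al. (2022), run with minibatches | local | $\kappa\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-4}$ |
| **Theorem 2** | local | $\sqrt\kappa\,\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-4}$ |
| **Theorems 3 and 4 (lower bounds)** | local | $\sqrt\kappa\,\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-4}$ |

*Table 1: Leading terms for nonconvex-PL losses with bounded gradient variance. An iteration is one stochastic gradient per node. The first three rows are as tabulated by Shen et al. (2024).*

### 1.1 Related work

Two bodies of work are relevant: federated optimization and the complexity of nonconvex minimax problems.

Most federated minimax analyses treat a shared adversary. Besides those in Table 1, these include Deng and Mahdavi (2021) and the variance-reduced method of Wu et al. (2023), which uses a stronger oracle. Local adversaries can be stacked into one shared variable, but the noise in their gradients is then no longer averaged over the nodes. Niu et al. (2023) and Yashwanth et al. (2026) observe this effect in upper bounds for personalized bilevel and constrained minimax problems. Theorem 4 shows that it is intrinsic to our setting.

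For strongly convex minimization, accelerated communication is known through dual methods (Scaman et al., 2017; Sadiev et al., 2022; Park and Xu, 2023) and through `ProxSkip` (Mishchenko et al., 2022). S. Zhang et al. (2023) extend the latter to variational inequalities under a monotonicity-type condition. The idea of accelerating consensus multipliers comes from this literature. Our contribution is to make it work when the local problems are nonconcave and are far from solved in each round.

On one machine, the best bounded-variance rate for nonconvex-PL problems is that of Smoothed-AGDA (J. Yang et al., 2022), which builds on J. Zhang et al. (2020). We use their proximal center and their type of primal-dual potential, together with heavy-ball momentum (Polyak, 1964). The iteration count in Theorem 1 equals the single-machine PL-PL rate recorded by Tyurin et al. (2026), so the gain there is in communication.

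For strongly concave adversaries, the deterministic lower bound has a factor $\sqrt\kappa$ (Li et al., 2021; S. Zhang et al., 2021), and the stochastic one has a factor $\kappa$ (S. Zhang et al., 2026; Zhou, 2026). The work closest to Theorem 4 is Pan and Li (2026), who prove the deterministic bound $\Omega(\kappa\varepsilon^{-2})$ under the PL condition. Our instance uses their form of gated PL chain and their perspective scaling. We change the weights and the coupling to the model so that every gradient coordinate to be hidden is small. We also use the zero-chains of Carmon et al. (2020, 2021), the Bernoulli oracle of Arjevani et al. (2023), and the splitting of a chain between nodes of Arjevani and Shamir (2015).

## 2 Federated Learning Scenario

There are $n$ nodes, and node $i$ holds a differentiable function $f^i:\mathbb R^d\times\mathbb R^q\to\mathbb R$. Writing $\Psi=(\psi^1,\dots,\psi^n)$, we study
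$$
\min_w\max_\Psi\ f(w,\Psi):=\frac1n\sum_{i=1}^n f^i(w,\psi^i).\tag{1}
$$
In the affine-shift model of Reisizadeh et al. (2020), $\psi^i=(\Lambda^i-I,\delta^i)$. The function $f^i$ is the average loss of the model $w$ on the shifted inputs $\Lambda^ix+\delta^i$ of node $i$, minus a multiple of $\|\psi^i\|^2$. As in their convergence theorems, only smoothness and PL properties of $f^i$ will matter.

Define
$$
\Phi^i(w)=\max_\psi f^i(w,\psi),\qquad \Phi=\frac1n\sum_i\Phi^i,\qquad \Phi^*=\inf\Phi .
$$
In an *iteration*, each node computes at most one stochastic gradient. A *round* is a sequence of iterations followed by one exchange with the server. We write $T$ for the total number of iterations and $R$ for the number of rounds.

## 3 The Proposed `FedRAM` Algorithm

Let $L$ be the smoothness constant and $\kappa$ the condition number, both defined in Section 4.1. The algorithm runs in stages. A stage with center $z$ approximately minimizes $\Phi(w)+\frac{3L}2\|w-z\|^2$. Node $i$ keeps a model $w^i$, an adversary $\psi^i$, a multiplier $h^i$ and a velocity $v^i$. A bar denotes an average over the nodes.

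> **Algorithm 1: `FedRAM`**
>
> **Input:** initial points $w_0,\Psi_0$; numbers of rounds $N_s\ge\lceil\sqrt\kappa\rceil$; numbers of local steps $\tau_s\ge512\sqrt\kappa$.
>
> Set $\theta=\kappa^{-1/2}$, $z_0=w_0$, and $(w^i,\psi^i,h^i)=(w_0,\psi_0^i,0)$.
>
> **For** stage $s=0,1,\dots,S$:
>
> 1. Set $\eta=8\sqrt\kappa/(L\tau_s)$ and $v^i=0$.
> 2. **For** each of $N_s$ rounds:
>    - Node $i$ stores $h^i_{\rm old}=h^i$ and $\bar h_{\rm old}=\bar h$, and sets the target $p^i=z_s+(v^i-\bar h)/L$.
>    - Node $i$ repeats the following update $\tau_s$ times, evaluating all right-hand sides before the update:
>    $$\begin{aligned}w^i&\leftarrow w^i-8\eta\big(\tilde\nabla_wf^i(w^i,\psi^i)+2L(w^i-z_s)-h^i\big),\\ \psi^i&\leftarrow\psi^i+\eta\,\tilde\nabla_\psi f^i(w^i,\psi^i),\\ h^i&\leftarrow h^i+(L/\tau_s)(p^i-w^i).\end{aligned}$$
>    - The server collects the $h^i$ and broadcasts $\bar h$.
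>    - Node $i$ sets $v^i=(1-\theta)\big[(h^i-h^i_{\rm old})-(\bar h-\bar h_{\rm old})\big]$.
> 3. Set $z_{s+1}=z_s-\hat h/L$, where $\hat h$ is the mean of the last $\lceil\sqrt\kappa\rceil$ broadcasts.
>
> **Output:** $z_{S+1}$ and the current adversaries $\Psi_{S+1}$.

The first two local updates are SGDA on a regularized loss. The third adjusts the multiplier so as to pull the local model toward its target. Each round exchanges one vector of $\mathbb R^d$ per node in each direction, as in `FedRobust`. The adversaries never leave their nodes.

## 4 Theoretical Guarantees: Optimization and Lower Bounds

We first bound the cost of Algorithm 1 for two classes of losses. We then show that neither its communication nor its computation can be reduced.

### 4.1 Optimization guarantees

**Assumption 1 (Lipschitz gradients).** Each of $\nabla_wf^i$ and $\nabla_\psi f^i$ is $L$-Lipschitz in $w$ for fixed $\psi$, and $L$-Lipschitz in $\psi$ for fixed $w$.

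**Assumption 2 (Stochastic gradients).** Each oracle call uses fresh independent randomness. It returns an unbiased estimate $\tilde\nabla f^i$ of the full gradient, with $\mathbb E\|\tilde\nabla f^i-\nabla f^i\|^2\le\sigma^2$.

**Assumption 3 (PL adversaries).** The maximum defining $\Phi^i(w)$ is attained. For some $\mu\in(0,L]$ and all $i,w,\psi$,
$$\|\nabla_\psi f^i(w,\psi)\|^2\ge2\mu\big(\Phi^i(w)-f^i(w,\psi)\big).$$

**Assumption 4 (PL model).** For some $\mu_1\in(0,L]$ and all $w$, $\ \|\nabla\Phi(w)\|^2\ge2\mu_1(\Phi(w)-\Phi^*)$.

Set $\kappa=L/\mu$ and $\kappa_1=L/\mu_1$. Because (1) is separable in $\Psi$, Assumption 3 is equivalent to Assumption 4(ii) of Reisizadeh et al. (2020), with $\mu=n\mu_2$. Their Assumption 4(i) asks that $f(\cdot,\Psi)$ be $\mu_1$-PL for every $\Psi$. Applied at a maximizing $\Psi$, it implies our Assumption 4. We do not need their bounded non-iid degree or any bound on the perturbations.

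Let $\Delta>0$ be an upper bound on $\Phi(w_0)-\Phi^*$, and put
$$
\Delta_0=\Phi(w_0)-f(w_0,\Psi_0)+\frac1{nL}\sum_i\|\nabla_wf^i(w_0,\psi^i_0)\|^2,\qquad \lambda=\log(e+\Delta_0/\Delta).
$$
With absolute constants $C_0,C_1$ fixed in Appendix A, define
$$
N=\lceil C_0\sqrt\kappa\rceil,\qquad \tau(\zeta)=\Big\lceil512\sqrt\kappa+\frac{C_1\kappa^{3/2}\sigma^2}{L\zeta}\Big\rceil .\tag{2}
$$
Stage $0$ is a *warm-up*, with $N_0=\lceil C_0\sqrt\kappa\,\lambda\rceil$ and $\tau_0=\tau(\Delta)$. It takes $O(\lambda\sqrt\kappa)$ rounds and $O(\lambda(\kappa+\kappa^2\sigma^2/(L\Delta)))$ iterations, whatever the target accuracy. Heterogeneity enters our bounds only through the logarithm $\lambda$. If $\Delta_0\le\Delta$, the cost of the warm-up is absorbed by the bounds below.

For PL-PL losses we use the optimality measure of Reisizadeh et al. (2020),
$$
\mathrm{Gap}(w,\Psi)=\Phi(w)-\Phi^*+\tfrac12\big(\Phi(w)-f(w,\Psi)\big).
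$$

**Theorem 1 (PL-PL loss).** *Let Assumptions 1–4 hold. After the warm-up, run stages $s=1,\dots,S$ with $N_s=N$ and $\tau_s=\tau(\zeta_s)$, for any $\zeta_s>0$. Then, with $\rho=1/(7\kappa_1)$,*
$$
\mathbb E\,\mathrm{Gap}(z_{S+1},\Psi_{S+1})\le12\Delta(1-\rho)^S+4\sum_{s=1}^S(1-\rho)^{S-s}\zeta_s .
$$
*In particular, for $0<\varepsilon\le\Delta$, an expected gap of at most $\varepsilon$ is reached after the warm-up and*
$$
R=O\Big(\kappa_1\sqrt\kappa\,\log\frac{2\Delta}\varepsilon\Big)\ \text{rounds},\qquad
T=O\Big(\kappa_1\kappa\log\frac{2\Delta}\varepsilon+\frac{\kappa_1^2\kappa^2\sigma^2}{L\varepsilon}\Big)\ \text{iterations}.
$$

*Proof.* See Appendix B. ∎

Our main result drops Assumption 4.

**Theorem 2 (Nonconvex-PL loss).** *Let Assumptions 1–3 hold and let $0<\varepsilon^2\le L\Delta$. With the parameters and the random stopping stage given in Appendix C, the output $\hat w$ of Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat w)\|^2\le\varepsilon^2$. After the warm-up, the algorithm uses*
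$$
R=O\Big(\frac{\sqrt\kappa\,L\Delta}{\varepsilon^2}+\sqrt\kappa\log2\kappa\Big),\qquad
T=O\Big(\frac{\kappa L\Delta}{\varepsilon^2}+\frac{\kappa^2L\Delta\sigma^2}{\varepsilon^4}+\Big(\kappa+\frac{\kappa^3\sigma^2}{\varepsilon^2}\Big)\log2\kappa\Big).
$$
*If $\varepsilon^2\le L\Delta/(\kappa\log2\kappa)$, the terms containing $\log 2\kappa$ can be omitted.*

*Proof.* See Appendix C. ∎

All hidden constants are absolute. They are large, and we have not tuned them or tested the method numerically. Our bounds use one variance for both gradient blocks. When the noise lies almost entirely in $\nabla_wf^i$ and $n$ is large, methods that average this noise over the nodes, including `FedRobust`, can need fewer iterations.

### 4.2 Communication lower bounds

We use the standard class of *zero-respecting* algorithms, started at the origin. A coordinate of $\mathbb R^d\times\mathbb R^q$ may be nonzero in a query of node $i$ only if it was nonzero in an earlier oracle answer at node $i$, or in an answer at any node before the latest communication. A coordinate of the output may be nonzero only if it was nonzero in some answer. Randomization and messages of any size are allowed. The class contains `FedRobust` and `FedRAM`. We do not prove lower bounds outside it.

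In the next three statements, $c$ and $C$ are positive absolute constants. The parameters $L,\Delta>0$ and $\kappa,\kappa_1\ge C$ are arbitrary. An instance is *admissible* if it satisfies Assumptions 1–4 with these parameters, $\Phi(0)-\Phi^*\le\Delta$, and $\Delta_0\le\Delta$.

**Theorem 3 (Rounds).** *For every $n\ge2$ there is an admissible instance with $\sigma=0$ on which every zero-respecting algorithm with $R\le c\,\kappa_1\sqrt\kappa$ has $\Phi(\hat w)-\Phi^*\ge\Delta/2$, regardless of $T$. In this instance every $f^i$ is strongly concave in $\psi$, and $\nabla_wf^i(\cdot,0)$ does not depend on $i$.*

*Proof.* See Appendix E. ∎

The last property says that the non-iid degree of Reisizadeh et al. (2020) is zero. Restoring their heterogeneity assumption would therefore not help.

A shared adversary requires more communication.

**Proposition 1 (Shared adversary).** *Consider $\min_w\max_\psi\frac12\big(f^1(w,\psi)+f^2(w,\psi)\big)$, with $\Phi$ its value function and Assumption 3 imposed on the average. There is an instance satisfying Assumptions 1–4, with $\sigma=0$, $\Phi(0)-\Phi^*\le\Delta$ and $\nabla f^1-\nabla f^2$ bounded, on which every zero-respecting algorithm with $R\le c\,\kappa_1\kappa$ has $\Phi(\hat w)-\Phi^*\ge\Delta/2$.*

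*Proof.* See Appendix F. ∎

### 4.3 Computation lower bound

**Theorem 4 (Iterations).** *For every $n\ge1$ and $\sigma\ge0$ there is an admissible instance on which every zero-respecting algorithm with*
$$
T\le c\Big(\kappa_1\kappa+n^{-C/\kappa}\,\frac{\kappa_1^2\kappa^2\sigma^2}{L\Delta}\Big)
$$
*has $\Phi(\hat w)-\Phi^*\ge\Delta/2$ with probability at least $1/2$, regardless of $R$.*

*Proof.* See Appendix F. ∎

To compare these bounds with Theorem 2, take $\mu_1=4\varepsilon^2/\Delta$. Assumption 4 turns $\mathbb E\Phi(\hat w)-\Phi^*\ge\Delta/4$ into $\mathbb E\|\nabla\Phi(\hat w)\|^2\ge2\varepsilon^2$. Hence, for $\kappa\ge C$, $2\le n\le e^\kappa$ and $\varepsilon^2\le cL\Delta/(\kappa\log2\kappa)$, the zero-respecting complexity of nonconvex-PL problems with $\Delta_0\le\Delta$ is
$$
R=\Theta\Big(\frac{\sqrt\kappa\,L\Delta}{\varepsilon^2}\Big),\qquad 
T=\Theta\Big(\frac{\kappa L\Delta}{\varepsilon^2}+\frac{\kappa^2L\Delta\sigma^2}{\varepsilon^4}\Big).
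$$
`FedRAM` attains both in a single run. The same substitution in Proposition 1 gives $\Omega(\kappa L\Delta/\varepsilon^2)$ rounds for a shared adversary, matching the upper bound of Shen et al. (2024).

Applying Theorems 3 and 4 with $5\varepsilon$ in place of $\Delta$ shows that Theorem 1 is optimal up to its logarithm, for $\varepsilon\le\Delta/5$ and the same range of $n$. These optimality statements concern the classes defined by our assumptions. The hard instances are not claimed to be affine-shift losses, or to be PL in $w$ for each fixed $\Psi$.

## Appendix A. Preliminaries and Useful Lemmas

In Appendices A–D we take $L=1$. This loses nothing, since dividing $f^i$, $h^i$ and $v^i$ by $L$ leaves the iterates $w^i,\psi^i,z_s$ unchanged. By Assumptions 1 and 2 the iterates have finite second moments, so all expectations below are finite.

For a family $x=(x^1,\dots,x^n)$, write $\Pi x=(x^i-\bar x)_i$. Families carry the inner product $\langle x,x'\rangle=\frac1n\sum_i\langle x^i,x'^i\rangle$, and a single vector is identified with a constant family. Thus $\|x\|^2=\|\bar x\|^2+\|\Pi x\|^2$. Table 2 lists the quantities attached to a center $z$.

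| Notation | Description |
|---|---|
| $\gamma^i(w,\psi)=\Phi^i(w)-f^i(w,\psi)$ | suboptimality of the adversary |
| $Q^i(w)=\Phi^i(w)+\Vert w-z\Vert^2$ | local proximal objective |
| $Q(w)=\Phi(w)+\frac32\Vert w-z\Vert^2$ | objective of the stage |
| $w_*=\arg\min Q$, $\ M(z)=\min Q$ | its minimizer and minimum |
| $h_*^i=\nabla Q^i(w_*)$ | optimal multiplier |
| $\beta^i(w)=Q^i(w)-Q^i(w_*)-\langle h^i_*,w-w_*\rangle$ | Bregman divergence |
| $\mathcal L^i(w,\psi,h)=f^i(w,\psi)+\Vert w-z\Vert^2-\langle h,w-z\rangle$ | local Lagrangian |
| $D^i(\psi,h)=\min_w\mathcal L^i(w,\psi,h)$ | local dual function |
| $e^i=\mathcal L^i-2D^i+Q^i(w_*)-\langle h,w_*-z\rangle$ | local error |
| $\Gamma=M(z)+\frac1n\sum_i(\mathcal L^i-2D^i)+\frac12\Vert\bar h\Vert^2$ | total error of $(w^i,\psi^i,h^i)_i$ |

*Table 2: Notation.*

The function $\mathcal L^i$ is $1$-strongly convex and $3$-smooth in $w$. We write $\nabla\mathcal L^i$ for its gradient in $(w,\psi)$. The first lemma collects known consequences of the PL condition.

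**Lemma 1.** *The function $\Phi^i$ is $(\kappa+1)$-smooth, $\Phi^i+\frac12\|\cdot\|^2$ is convex, and*
$$\|\nabla_wf^i(w,\psi)-\nabla\Phi^i(w)\|^2\le2\kappa\,\gamma^i(w,\psi).$$

It follows that $Q^i$ is $1$-strongly convex and $4\kappa$-smooth, and that $Q$ is $2$-strongly convex and $5\kappa$-smooth. From $\nabla Q(w_*)=0$ and $Q(z)=\Phi(z)$ we get
$$
\bar h_*=z-w_*,\qquad\nabla\Phi(w_*)=3(z-w_*),\qquad M(z)\le\Phi(z)-\|w_*-z\|^2.\tag{3}
$$
Expanding the square and using the first identity gives
$$
\Gamma=\bar e+\tfrac12\|\bar h-\bar h_*\|^2.\tag{4}
$$

The next lemma supplies the two facts that acceleration needs. The first is quadratic growth in the multiplier. The second is a substitute for convexity, whose defect is paid for by the local gradients.

**Lemma 2.** *At every $(w,\psi,h)$,*
$$
\|w-w_*\|^2\le4e^i,\qquad\|h-h^i_*\|^2\le8\kappa e^i,\tag{5}
$$
$$
e^i+\beta^i(w)\le\kappa\|\nabla\mathcal L^i\|^2+\langle h-h^i_*,\,w-w_*\rangle.\tag{6}
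$$

In particular, $\Gamma\ge0$. We now follow the algorithm over one iteration, one round and one stage.

**Lemma 3 (One iteration).** *Let $\dot h$ be the increment of $h^i$ in a local iteration, and let $e^i_+$ be the new local error. Conditionally on the past,*
$$
\mathbb Ee^i_+\le e^i-\frac\eta2\|\nabla\mathcal L^i\|^2+\langle w^i-w_*,\dot h\rangle+\frac2\eta\|\dot h\|^2+160\eta^2\sigma^2 .
$$

Between rounds, define
$$
\xi=\Pi(h-h_*),\qquad H=\Gamma+\tfrac12\|v\|^2,\qquad Y=\langle v,\xi\rangle+\tfrac\theta2\|\xi\|^2,\qquad W=60H+4\theta Y .
$$

**Lemma 4 (One round).** *We have $56H\le W\le92H$ and $\|v+\theta\xi\|^2\le16H$. Consider a round of $\tau$ iterations, and mark final values by a subscript $+$. Let $\bar\beta$ be the average of $\beta^i(w^i)$ over the nodes and over the $\tau$ query points of the round. With $\nu=160\eta^2\tau\sigma^2$,*
$$
\mathbb E\big[W_++\theta H_++4\theta\bar\beta\big]\le W+61\nu,\tag{7}
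$$
*conditionally on the start of the round.*

**Lemma 5 (One stage).** *Let $\Gamma_s$ and $\Gamma_s'$ be the values of $\Gamma$, for the center $z_s$, at the start and end of stage $s$. Let $Q$ be the objective of that stage. There is an absolute constant $C_1\ge1$ such that, conditionally on the start of the stage,*
$$
\mathbb E\big[Q(z_{s+1})-M(z_s)+\Gamma'_s\big]\le C_1e^{-\theta N_s/93}\,\Gamma_s+C_1\frac{\kappa^{3/2}\sigma^2}{\tau_s}.
$$

This fixes $C_1$ in (2), and we set $C_0=93(1+\log(12C_1))$. The last lemma links consecutive stages through the potential
$$
P_s=\Phi(z_s)-\Phi^*+\tfrac16\Gamma_s .
$$

**Lemma 6.** *After the warm-up, $\mathbb EP_1\le3\Delta$. If $s\ge1$, $N_s=N$ and $\tau_s=\tau(\zeta_s)$, then*
$$
\mathbb EP_{s+1}\le\mathbb E\big[M(z_s)-\Phi^*+\tfrac1{12}\Gamma_s\big]+\zeta_s.\tag{8}
$$
*Moreover, $\mathrm{Gap}(z_s,\Psi_s)\le4P_s$, where $\Psi_s$ denotes the adversaries at the start of stage $s$.*

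The six lemmas are proved in Appendix D.

## Appendix B. Proof of Theorem 1

By Assumption 4 and (3),
$$
M(z)-\Phi^*=\Phi(w_*)-\Phi^*+\tfrac32\|w_*-z\|^2\le\big(\tfrac92\kappa_1+\tfrac32\big)\|w_*-z\|^2\le6\kappa_1\big(\Phi(z)-M(z)\big).
$$
Rearranging gives $M(z)-\Phi^*\le(1-\rho)(\Phi(z)-\Phi^*)$. Since $1-\rho\ge\frac12$, inequality (8) yields
$$\mathbb EP_{s+1}\le(1-\rho)\,\mathbb EP_s+\zeta_s.$$
Unrolling this recursion, and using $\mathbb EP_1\le3\Delta$ and $\mathrm{Gap}\le4P$, proves the first claim.

For the second claim, choose
$$
S=\lceil\rho^{-1}\log(24\Delta/\varepsilon)\rceil,\qquad\zeta_s=\frac{\rho\varepsilon}{16}(1-\rho)^{-(S-s)/2}.
$$
Since $\sum_{j\ge0}(1-\rho)^{j/2}\le2/\rho$, each of the two terms in the bound is at most $\varepsilon/2$. The same sum gives $\sum_s1/\zeta_s\le32/(\rho^2\varepsilon)$. Stage $s$ takes $O(\sqrt\kappa)$ rounds and $O(\kappa+\kappa^2\sigma^2/\zeta_s)$ iterations. Summing over $s$ gives the stated $R$ and $T$. ∎

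## Appendix C. Proof of Theorem 2

Let $\bar S=\lceil216\Delta/\varepsilon^2\rceil$ and $\zeta=\varepsilon^2/72$. Draw $S$ uniformly from $\{1,\dots,\bar S\}$, independently of the oracle. Run stages $1,\dots,S-1$ with parameters $N$ and $\tau(\zeta)$. Run the last stage with
$$
N_S=\lceil93\sqrt\kappa\,\log(320C_1\kappa)\rceil,\qquad\tau_S=\tau\big(\varepsilon^2/(320\kappa)\big),
$$
and output $\hat w=z_{S+1}$.

First consider a run in which all stages $1,\dots,\bar S$ use $N$ and $\tau(\zeta)$. Write $w_{*,s}$ for the minimizer in stage $s$. By (8) and (3),
$$
\mathbb E\big[\|w_{*,s}-z_s\|^2+\tfrac1{12}\Gamma_s\big]\le\mathbb EP_s-\mathbb EP_{s+1}+\zeta .
$$
The actual run agrees with this one until the start of stage $S$. Averaging over $s$ therefore gives
$$
\mathbb E\big[\|w_{*,S}-z_S\|^2+\tfrac1{12}\Gamma_S\big]\le\frac{3\Delta}{\bar S}+\zeta\le\frac{\varepsilon^2}{36}.
$$
In particular, $\mathbb E\Gamma_S\le\varepsilon^2$. Let $Q$ be the objective of stage $S$ and put $X=Q(\hat w)-M(z_S)$. Lemma 5 gives $\mathbb EX\le\varepsilon^2/(160\kappa)$.

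Smoothness and strong convexity of $Q$ give $\|\nabla Q(\hat w)\|^2\le10\kappa X$ and $\|\hat w-w_{*,S}\|^2\le X$. Since $\nabla\Phi(\hat w)=\nabla Q(\hat w)-3(\hat w-z_S)$,
$$
\|\nabla\Phi(\hat w)\|^2\le\Big((\sqrt{10\kappa}+3)\sqrt X+3\|w_{*,S}-z_S\|\Big)^2\le80\kappa X+18\|w_{*,S}-z_S\|^2 .
$$
The right-hand side has expectation at most $\varepsilon^2$.

There are fewer than $\bar S$ ordinary stages, each taking $O(\sqrt\kappa)$ rounds and $O(\kappa+\kappa^2\sigma^2/\varepsilon^2)$ iterations. The last stage takes $O(\sqrt\kappa\log2\kappa)$ rounds and $O((\kappa+\kappa^3\sigma^2/\varepsilon^2)\log2\kappa)$ iterations. ∎

## Appendix D. Proof of Useful Lemmas

In D.1–D.3 we drop the node index. In D.2–D.5 we translate the model space so that $z=0$.

We use the following fact twice. If $g\ge0$ and $g-\frac K2\|\cdot\|^2$ is concave, then $g(x')+g(2x-x')\le2g(x)+K\|x'-x\|^2$. Hence
$$
g(x')\le2g(x)+K\|x'-x\|^2.\tag{9}
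$$

### D.1 Proof of Lemma 1

We use two published facts, both valid under Assumptions 1 and 3.

- The squared distance from $\psi$ to $\arg\max f(w,\cdot)$ is at most $2\gamma(w,\psi)/\mu$ (Karimi et al., 2016, Theorem 2 and its proof).
- The function $\Phi$ is differentiable, and $\nabla\Phi(w)=\nabla_wf(w,\psi^*)$ for every maximizer $\psi^*$ (Nouiehed et al., 2019, Lemma A.5).

Together with Assumption 1, they give the displayed inequality.

Let $\psi^*$ be a maximizer at $w$. Then $\|\nabla_\psi f(w',\psi^*)\|\le\|w'-w\|$, so Assumption 3 gives $\gamma(w',\psi^*)\le\frac\kappa2\|w'-w\|^2$. Hence $\|\nabla\Phi(w')-\nabla_wf(w',\psi^*)\|\le\kappa\|w'-w\|$. Adding $\|\nabla_wf(w',\psi^*)-\nabla\Phi(w)\|\le\|w'-w\|$ proves smoothness. Finally, $\Phi+\frac12\|\cdot\|^2$ is a maximum of convex functions. ∎

### D.2 Proof of Lemma 2

Fix $\psi$ and $h$. Write $\mathcal L(x)=\mathcal L(x,\psi,h)$, and let $w^\circ$ be its minimizer. By the definitions,
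$$
e=[\mathcal L(w)-D]+[\mathcal L(w_*)-D]+\gamma(w_*,\psi).
$$
The three terms are at least $\frac12\|w-w^\circ\|^2$, $\frac12\|w_*-w^\circ\|^2$ and $0$, respectively. This gives the first inequality in (5).

Next,
$$h-h_*=[\nabla_wf(w_*,\psi)-\nabla\Phi(w_*)]-\nabla_w\mathcal L(w_*).$$
Lemma 1, the $3$-smoothness of $\mathcal L$, and the Cauchy–Schwarz inequality give
$$
\|h-h_*\|\le\sqrt{2\kappa\gamma(w_*,\psi)}+\sqrt{6(\mathcal L(w_*)-D)}\le\sqrt{(2\kappa+6)e}.
$$
This gives the second inequality in (5).

Finally, substituting the definitions yields the identity
$$
e+\beta(w)=2[\mathcal L(w)-D]+\gamma(w,\psi)+\langle h-h_*,w-w_*\rangle .
$$
Strong convexity bounds the first term by $\|\nabla_w\mathcal L\|^2$. Assumption 3 bounds the second by $\frac\kappa2\|\nabla_\psi\mathcal L\|^2$. This proves (6). ∎

### D.3 Proof of Lemma 3

Let $(g_w,g_\psi)=\nabla\mathcal L(w,\psi,h)$. Let $w^\circ$ be as above, and put $g_\psi^\circ=\nabla_\psi f(w^\circ,\psi)$. Then
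$$
\|g_\psi-g^\circ_\psi\|\le\|w-w^\circ\|\le\|g_w\|.\tag{10}
$$
Denote the increments by $\dot w,\dot\psi,\dot h$. We change $w$, then $\psi$, then $h$, and bound the two cross terms by Young's inequality. This gives
$$
\mathcal L_+\le\mathcal L+\langle g_w,\dot w\rangle+\langle g_\psi,\dot\psi\rangle-\langle w,\dot h\rangle+\tfrac52\|\dot w\|^2+\|\dot\psi\|^2+\tfrac12\|\dot h\|^2 .
$$
For every $x$, smoothness in $\psi$ and strong convexity in $x$ give
$$
\mathcal L(x,\psi+\dot\psi,h+\dot h)\ge D+\tfrac12\|x-w^\circ\|^2+\langle g^\circ_\psi,\dot\psi\rangle-\langle w^\circ,\dot h\rangle-\tfrac12\|\dot\psi\|^2-\|x-w^\circ\|\big(\|\dot\psi\|+\|\dot h\|\big).
$$
Minimizing over $x$,
$$
D_+\ge D+\langle g^\circ_\psi,\dot\psi\rangle-\langle w^\circ,\dot h\rangle-\tfrac32\|\dot\psi\|^2-\|\dot h\|^2 .
$$
Therefore
$$
e_+-e\le\langle g_w,\dot w\rangle+\langle g_\psi-2g^\circ_\psi,\dot\psi\rangle+\langle2w^\circ-w-w_*,\dot h\rangle+\tfrac52\|\dot w\|^2+4\|\dot\psi\|^2+\tfrac52\|\dot h\|^2 .
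$$
The increment $\dot h$ is determined by the past, while $\mathbb E\dot w=-8\eta g_w$ and $\mathbb E\dot\psi=\eta g_\psi$. By (10) and Assumption 2,
$$
\begin{aligned}
\mathbb Ee_+-e\le{}&-(8\eta-160\eta^2)\|g_w\|^2-(\eta-4\eta^2)\|g_\psi\|^2+2\eta\|g_w\|\|g_\psi\|\\
&+\langle w-w_*,\dot h\rangle+2\|g_w\|\|\dot h\|+\tfrac52\|\dot h\|^2+160\eta^2\sigma^2 .
\end{aligned}
$$
The condition $\tau\ge512\sqrt\kappa$ means $\eta\le1/64$. The claim now follows from
$$
2\eta\|g_w\|\|g_\psi\|\le4\eta\|g_w\|^2+\tfrac\eta4\|g_\psi\|^2,\qquad2\|g_w\|\|\dot h\|\le\eta\|g_w\|^2+\tfrac1\eta\|\dot h\|^2.\qquad∎
$$

### D.4 Proof of Lemma 4

By (5), $\theta^2\|\xi\|^2\le8\bar e$. Hence $\|v+\theta\xi\|^2\le2\|v\|^2+16\bar e\le16H$. Since $\theta Y=\frac12\|v+\theta\xi\|^2-\frac12\|v\|^2$, we get $-H\le\theta Y\le8H$. This proves the first assertions.

Index the iterations of the round by $k=0,\dots,\tau-1$. Symbols without this index refer to the start of the round. Put
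$$
u=h_+-h,\qquad y=\bar h-\bar h_*=\bar h+w_*,\qquad\tilde w=\frac1\tau\sum_kw_k,
$$
$$
V=\frac1\tau\sum_k\|w_k-\tilde w\|^2,\qquad B=\|u\|^2+V,\qquad A=\frac1\tau\sum_k\bar e_k,\qquad G=\frac1\tau\sum_k\|\nabla\mathcal L_k\|^2 .
$$
The multiplier update is $\dot h_k=(v-\bar h-w_k)/\tau$. It follows that
$$
\tilde w-w_*=v-u-y,\qquad\dot h_k=\frac{u-(w_k-\tilde w)}\tau,\qquad\sum_k\|\dot h_k\|^2=\frac B\tau.\tag{11}
$$
We also have
$$
\bar v=0,\qquad v_+=(1-\theta)\Pi u,\qquad\xi_+=\xi+\Pi u,\qquad y_+=y+\bar u,\qquad\eta\tau=8/\theta=8\theta\kappa .
$$

*Step 1: the energy $H$ decreases.* By (11),
$$\sum_k\langle w_k-w_*,\dot h_k\rangle=\langle v-u,u\rangle-\langle y,\bar u\rangle-V.$$
Summing Lemma 3 over $k$ and averaging over the nodes gives
$$
\mathbb E\bar e_+\le\bar e+\mathbb E\big[-4\theta\kappa G+\langle v-u,u\rangle-\langle y,\bar u\rangle-V+\tfrac\theta4B\big]+\nu .
$$
We combine this with three relations:
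$$
\tfrac12\|y_+\|^2=\tfrac12\|y\|^2+\langle y,\bar u\rangle+\tfrac12\|\bar u\|^2,
$$
$$
\langle v-u,u\rangle\le\tfrac12\|v\|^2-\tfrac12\|u\|^2-\tfrac12\|\bar u\|^2,\qquad\|v_+\|^2\le(1-\theta)\|u\|^2 .
$$
The second holds because $u-v$ has mean $\bar u$, so that $\|u-v\|\ge\|\bar u\|$. Using (4) and $\frac\theta2\|u\|^2+V\ge\frac\theta2B$, we obtain
$$
\mathbb EH_+\le H-\tfrac\theta4\,\mathbb E[16\kappa G+B]+\nu.\tag{12}
$$

*Step 2: the average error.* By (11) and the Cauchy–Schwarz inequality, $\|h_k-h\|^2\le B$. With (5), this gives
$$\langle h_k-h,w_k-w_*\rangle\le2\sqrt{B\bar e_k}\le\tfrac12\bar e_k+2B.$$
Averaging (6) over nodes and iterations therefore yields
$$
\tfrac12A+\bar\beta\le\kappa G+2B+\langle h-h_*,\,v-u-y\rangle .
$$
Separating the mean from the zero-mean part,
$$
\langle h-h_*,v-u-y\rangle=\langle\xi,v-\Pi u\rangle-\langle y,\bar u\rangle-\|y\|^2\le\langle\xi,v-\Pi u\rangle+\tfrac12\|\bar u\|^2-\tfrac12\|y\|^2 .
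$$
Expanding $Y_+$ shows that $\langle\xi,v-\Pi u\rangle=Y-Y_++(1-\frac\theta2)\|\Pi u\|^2$. Consequently
$$
\tfrac12A+\bar\beta+\tfrac12\|y\|^2\le\kappa G+3B+Y-Y_+.\tag{13}
$$

*Step 3: the final error.* By (5) and (11),
$$
\sum_j\|w_j-w_*\|\|\dot h_j\|\le\sum_j\big(\bar e_j/\tau+\tau\|\dot h_j\|^2\big)=A+B .
$$
Summing Lemma 3 from iteration $k$ to the end of the round thus gives
$$\mathbb E\bar e_+\le\mathbb E\big[\bar e_k+A+B+\tfrac\theta4B\big]+\nu.$$
Average this over $k$, and add $\frac12\|y_+\|^2+\frac12\|v_+\|^2\le\|y\|^2+B$. The result is
$$\mathbb EH_+\le\mathbb E\big[2A+\|y\|^2+3B\big]+\nu.$$
Combining it with four times (13),
$$
\mathbb E[H_++4\bar\beta]\le\mathbb E\big[4\kappa G+15B+4(Y-Y_+)\big]+\nu.\tag{14}
$$

By (12), $\theta\,\mathbb E[4\kappa G+15B]\le60(H-\mathbb EH_++\nu)$. Multiplying (14) by $\theta\le1$ and inserting this bound gives (7). ∎

### D.5 Proof of Lemma 5

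Write $m=\lceil\sqrt\kappa\rceil$, so that $1\le\theta m\le2$. Let $H_r$ and $W_r$ be the values after $r$ rounds, and let $\bar\beta_r$ belong to round $r$. The stage starts with $v=0$, so $W_0\le92\Gamma_s$.

Lemma 4 gives $(1+\theta/92)\,\mathbb EW_{r+1}\le\mathbb EW_r+61\nu$. Hence
$$
\mathbb EW_r\le92e^{-\theta r/93}\,\Gamma_s+5612\,\nu/\theta .
$$
Put $U=e^{-\theta N_s/93}\Gamma_s+\nu/\theta$, and note that $\nu/\theta=10240\,\kappa^{3/2}\sigma^2/\tau_s$. Then $\mathbb EW_{N_s-m}=O(U)$. Summing (7) over the last $m$ rounds gives
$$
\mathbb E\Big[H_{N_s-m}+H_{N_s}+\frac1m\sum_{r>N_s-m}\bar\beta_r\Big]=O(U).\tag{15}
$$
Since $\Gamma'_s\le H_{N_s}$, it remains to bound $Q(z_{s+1})-M(z_s)$.

Let $x$ be the mean of the families $\tilde w$ over the last $m$ rounds. By (11), in each round the node average of $\tilde w$ is $-\bar h_+$, and
$$
\Pi\tilde w=v-\Pi u=(v+\theta\xi)-(v_++\theta\xi_+).
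$$
The first fact gives $\bar x=z_{s+1}$. The second telescopes, and Lemma 4 gives
$$\|\Pi x\|^2\le32(H_{N_s-m}+H_{N_s})/\kappa.$$

By strong convexity, $\beta^i(\bar x)\ge\frac12\|\bar x-w_*\|^2$. Applying (9) to $\beta^i$ with $K=4\kappa$,
$$
Q(\bar x)-M(z_s)=\frac1n\sum_i\beta^i(\bar x)+\tfrac12\|\bar x-w_*\|^2\le\frac2n\sum_i\beta^i(\bar x)\le\frac4n\sum_i\beta^i(x^i)+8\kappa\|\Pi x\|^2 .
$$
By Jensen's inequality, $\frac1n\sum_i\beta^i(x^i)\le\frac1m\sum_{r>N_s-m}\bar\beta_r$. The right-hand side therefore has expectation $O(U)$ by (15). ∎

### D.6 Proof of Lemma 6

Fix the variables $(w^i,\psi^i,h^i)_i$ and regard $\Gamma$ as a function of $z$. We examine its three parts.

- The function $M(z)-\frac32\|z\|^2$ is a minimum of affine functions, so it is concave.
- The function $\mathcal L^i-\|z\|^2$ is affine.
- The function $D^i+\|z\|^2$ is convex. Indeed, it is the minimum over $w$ of the jointly convex function
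$$
\big[f^i(w,\psi^i)+\tfrac12\|w\|^2\big]+\tfrac12\|w-2z\|^2-\langle h^i,w-z\rangle .
$$

Thus $\Gamma-\frac92\|z\|^2$ is concave. Since $\Gamma\ge0$ for every center, (9) gives $\Gamma_{s+1}\le2\Gamma_s'+9\|z_{s+1}-z_s\|^2$. Hence
$$
P_{s+1}\le Q(z_{s+1})-\Phi^*+\tfrac13\Gamma'_s,
$$
where $Q$ is the objective of stage $s$. Lemma 5 and $C_1e^{-C_0/93}\le\frac1{12}$ now give (8).

Initially $h^i=0$ and $w^i=z_0$. So $\mathcal L^i=f^i(w_0,\psi^i_0)$ and $2(\mathcal L^i-D^i)\le\|\nabla_wf^i(w_0,\psi^i_0)\|^2$. Together with $M(z_0)\le\Phi(w_0)$, this gives $\Gamma_0\le\Delta_0$. The choice of $N_0$ ensures $C_1e^{-\theta N_0/93}\le e^{-\lambda}$. Therefore
$$\mathbb EP_1\le\Delta+e^{-\lambda}\Delta_0+\Delta\le3\Delta.$$

Finally, $f^i(z,\psi^i)=\mathcal L^i(z,\psi^i,h^i)\ge D^i$ and $\Gamma\ge M(z)-\frac1n\sum_iD^i$. Since $M(z)\ge\Phi^*$,
$$
\Phi(z_s)-f(z_s,\Psi_s)\le\Phi(z_s)-\Phi^*+\Gamma_s\le6P_s .
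$$
This proves $\mathrm{Gap}(z_s,\Psi_s)\le4P_s$. ∎

## Appendix E. Proof of Theorem 3

The notation of Appendices E and F is independent of that in A–D. A coordinate is called *exposed* once it has been nonzero in some oracle answer.

**Gates.** Write $x_-=\max\{-x,0\}$, and define
$$
b(x)=\int_{-\infty}^x\max\{1-|t|,0\}\,dt,\qquad a(x)=b(4x-1),\qquad\chi(x)=b'(x)+x_- .
$$
The functions $a$ and $b$ are nondecreasing and take values in $[0,1]$. Their derivatives are Lipschitz and compactly supported. We have $a=a'=0$ on $(-\infty,0]$ and $a=1$ on $[\frac12,\infty)$. Moreover,
$$
\chi(x)\ge\min\{1,1-x\}\ \text{ for all }x,\qquad1-b(x)=\tfrac12\chi(x)^2\ \text{ for }x\ge0.\tag{16}
$$

**Scaling.** Each base instance below depends on an even integer $m\ge2$ and an integer $J\ge2$. It satisfies Assumption 1 with an absolute constant $\ell_0\ge1$, and has $\Phi^*=0$, $\Phi(0)\le2mJ$ and $\Delta_0\le2mJ$.

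We replace $f^i$ by $(L\varrho^2/\ell_0)f^i(\cdot/\varrho)$, where $L\varrho^2/\ell_0=\Delta/(2mJ)$. This makes the smoothness constant $L$ and preserves both condition numbers. It multiplies function values and $\Delta_0$ by $\Delta/(2mJ)$, and oracle variances by $LΔ/(2\ell_0mJ)$. It therefore suffices to prove $\Phi(\hat w)\ge mJ$ in the base instance.

**The instance.** The model has coordinates $w_{t,j}$ with $1\le t\le2J$ and $1\le j\le3m$. The adversary has coordinates $\psi_{t,j}$ with $1\le t\le 2J$ and $1\le j<3m$. Let $x_t$ and $y_t$ be the means of the first $m$ and of the last $m$ entries of block $t$ of $w$, and set $y_0=1$. Let $\pi_i\in[\frac13,\frac23]$ be the fraction of nodes having the same parity as $i$. Define
$$
F(w)=m\sum_t\Big[1-a(y_{t-1})b(x_t)+\tfrac12(x_t)_-^2\Big],
$$
$$
f^i(w,\psi)=F(w)+\pi_i^{-1/2}\sum_t\ \sum_{j\equiv i\ (\mathrm{mod}\ 2)}\psi_{t,j}(w_{t,j}-w_{t,j+1})-\frac{\|\psi\|^2}{2m^2}.
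$$
The linear map $w\mapsto(x_t,y_t)_{t\ge1}$ has norm $m^{-1/2}$, so $f^i$ is smooth with an absolute constant. It is $m^{-2}$-strongly concave in $\psi$, and $\nabla_wf^i(\cdot,0)=\nabla F$. Maximizing and averaging gives
$$
\Phi=F+\sum_tE_t,\qquad E_t=\frac{m^2}2\sum_j(w_{t,j}-w_{t,j+1})^2 .
$$
We have $\Phi\ge0$, with equality at the all-ones vector. Also $\Phi(0)\le2mJ$ and $\Delta_0\le\|\nabla F(0)\|^2=m$.

**The value function is PL.** Let $g=\nabla\Phi(w)$, with blocks $g_t$. On block $t$, the gradient of $F$ equals $-\alpha_t$ on the first $m$ entries, $0$ on the middle ones, and $-\alpha'_t$ on the last $m$. Here
$$
\alpha_t=a(y_{t-1})b'(x_t)+(x_t)_-\ge0,\qquad\alpha_t'=a'(y_t)b(x_{t+1})\ge0,\qquad\alpha'_{2J}=0 .
$$
The entries of $\nabla E_t$ sum to zero, so those of $g_t$ sum to $-m(\alpha_t+\alpha_t')$. By the Cauchy–Schwarz inequality, $m(\alpha_t+\alpha_t')^2\le3\|g_t\|^2$. It follows that $\|\nabla E_t\|\le3\|g_t\|$.

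Let $\omega_t$ be the largest difference between two entries of block $t$. Then $\omega_t^2\le6E_t/m$. Since $E_t$ is a quadratic form that is invariant under adding a constant to the block,
$$
2E_t=\langle\nabla E_t,(w_{t,j}-w_{t,1})_j\rangle\le3\|g_t\|\sqrt{3m}\,\omega_t\le3\|g_t\|\sqrt{18E_t}.
$$
Thus $E_t\le41\|g_t\|^2$ and $\omega_t^2\le246\|g_t\|^2/m$. In particular,
$$\sum_t\big(\tfrac m2\alpha_t^2+E_t\big)\le43\|g\|^2.$$

If $\|g\|^2\ge m/4000$, then $\Phi\le2mJ+43\|g\|^2\le(8000J+43)\|g\|^2$.

Otherwise $\alpha_t<\frac14$ and $\omega_t<\frac14$ for all $t$. If $y_{t-1}\ge\frac12$, then $\alpha_t=\chi(x_t)$, so $x_t>\frac34$ by (16), and hence $y_t>\frac12$. By induction this holds for every $t$. Then (16) gives $\Phi=\sum_t(\frac m2\alpha_t^2+E_t)\le43\|g\|^2$.

The two condition numbers are therefore $O(m^2)$ and $O(J)$. We can choose $m=\Theta(\sqrt\kappa)$ and $J=\Theta(\kappa_1)$ so that the scaled instance is admissible.

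**Progress per round.** Order the pairs $(t,j)$ lexicographically. For $t\le J$ and $m<j\le2m$, let $Z(t,j)$ consist of the coordinates $w_{t',j'}$ with $(t',j')>(t,j)$ and the coordinates $\psi_{t',j'}$ with $(t',j')\ge(t,j)$.

Suppose a query vanishes on $Z(t,j)$ and $i\not\equiv j\pmod2$. Then $\nabla f^i$ also vanishes on $Z(t,j)$. Indeed, $y_t=0$ and all later blocks vanish, so $F$ contributes nothing there, because $a(0)=a'(0)=0$. The only bilinear term joining $Z(t,j)$ to its complement has index $(t,j)$, and it is absent from $f^i$. We say that $Z(t,j)$ *blocks* node $i$.

List these sets as $Z_1\supset Z_2\supset\dots\supset Z_{mJ}$. Since $m$ is even, the parity of $j$ alternates along the list. So each node is blocked by one of any two consecutive sets. If $Z_r$ is unexposed at the start of a round, it follows that $Z_{r+1}$ is unexposed at its end.

After $R<mJ$ rounds, the output therefore vanishes on $Z_{mJ}$. Then $y_t=0$ for all $t\ge J$, and $\Phi(\hat w)\ge mJ$. ∎

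## Appendix F. Proofs of Theorem 4 and Proposition 1

We keep the gates and the scaling of Appendix E. The following is a variant, with weights of constant order, of the PL chain of Pan and Li (2026).

**Lemma 7.** *Let $c_1,\dots,c_k\in[1,2]$, let $A\in\{a,a^2\}$, and set $\xi_0=1$. The function*
$$
K(\xi)=\sum_{j=1}^k\Big[c_j\big(1-A(\xi_{j-1})b(\xi_j)\big)+\tfrac12(\xi_j)_-^2\Big]
$$
*has minimum $0$ and satisfies $K\le9k\|\nabla K\|^2$.*

*Proof.* We have $K\ge0$, with equality at the all-ones vector. By monotonicity of the gates,
$$-\partial_jK\ge A(\xi_{j-1})b'(\xi_j)+(\xi_j)_-\ge0.$$
If all $\xi_j\ge\frac12$, then (16) gives $K=\frac12\sum_jc_j\chi(\xi_j)^2\le\|\nabla K\|^2$. Otherwise, the first $j$ with $\xi_j<\frac12$ has $-\partial_jK\ge\chi(\xi_j)\ge\frac12$. In that case $K\le2k+\frac12\|\nabla K\|^2\le9k\|\nabla K\|^2$. ∎

**The instance.** Let $w\in\mathbb R^{2J}$, and put $x_t=w_t/\sqrt m$, $x_0=1$ and $s_t=a(x_{t-1})$. The adversary has coordinates $\psi_{t,j}$ with $1\le t\le2J$ and $1\le j\le2m$. We use the convention $\psi_{t,0}=s_t$. Set
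$$
\varphi(s,u,v)=\begin{cases}s^2a(u/s)\,b(v/s),&s>0,\\0,&s\le0,\end{cases}\qquad 
c_{t,j}=\begin{cases}1,&j\le m,\\2-b(x_t),&j>m,\end{cases}
$$
$$
f^\circ(w,\psi)=\sum_t\Big[m-3ms_t^2+\frac m2(x_t)_-^2+\sum_{j=1}^{2m}\Big(c_{t,j}\,\varphi(s_t,\psi_{t,j-1},\psi_{t,j})-\tfrac12(\psi_{t,j})_-^2\Big)\Big].
$$
The space $\mathbb R^q$ contains $n$ copies of these coordinates, and $f^i$ is $f^\circ$ applied to the $i$th copy. Thus only node $i$ can expose coordinates of copy $i$.

**Smoothness.** For $s>0$, the gradient of $\varphi$ is locally Lipschitz. Its derivatives, where they exist, are sums of products of the functions
$$a,\quad b,\quad \xi^ka'(\xi),\quad \xi^ka''(\xi),\quad \xi^kb'(\xi),\quad \xi^kb''(\xi)\qquad(0\le k\le2),$$
evaluated at $u/s$ or $v/s$. All of these are bounded. Also $|\varphi|\le s^2$ and $\|\nabla\varphi\|=O(s)$. Hence $\varphi$ has a Lipschitz gradient on $\mathbb R^3$, and $\varphi$ and $\nabla\varphi$ are bounded for $s\le1$.

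Each term $c_{t,j}\varphi$ is therefore an $O(1)$-smooth function of $(x_{t-1},x_t)$ and at most two coordinates of $\psi$. Each coordinate of $\psi$ occurs in at most two such terms. Each $x_t=w_t/\sqrt m$ occurs in $O(m)$ of them. The remaining terms of $f^\circ$ are separable and $O(1)$-smooth in $(w,\psi)$. So $f^\circ$ is smooth with an absolute constant.

**PL conditions.** The choice $\psi_{t,j}=s_t$ maximizes every term, and $\sum_jc_{t,j}=3m-mb(x_t)$. Hence
$$
\Phi(w)=m\sum_t\Big[1-a(x_{t-1})^2b(x_t)+\tfrac12(x_t)_-^2\Big].
$$
Lemma 7 gives $\Phi^*=0$ and $\Phi\le18J\|\nabla\Phi\|^2$.

If $s_t>0$, block $t$ contributes $s_t^2K(\psi_t/s_t)$ to $\Phi-f^\circ$, where $K$ is the chain with $A=a$ and weights $c_{t,j}$. If $s_t=0$, it contributes $\frac12\sum_j(\psi_{t,j})_-^2$. Lemma 7 therefore gives $\Phi-f^\circ\le18m\|\nabla_\psi f^\circ\|^2$.

At the origin, $\Phi\le2mJ$, $\Phi-f^\circ\le3m$ and $\nabla_wf^\circ=0$. We can thus choose $m=\Theta(\kappa)$ and $J=\Theta(\kappa_1)$ so that the scaled instance meets the requirements on $\kappa$, $\kappa_1$, $\Delta$ and $\Delta_0$.

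**Zero-chain structure.** The identities $a(0)=a'(0)=0$ and $\varphi(0,\cdot,\cdot)=0$ give three facts.

1. If $t\ge2$ and $w_{t-1}=\psi_{t,j}=0$, then $\partial f^\circ/\partial\psi_{t,j}=0$.
2. If $j\ge2$ and $\psi_{t,j-1}=\psi_{t,j}=0$, then $\partial f^\circ/\partial\psi_{t,j}=0$.
3. If $w_t=0$ and $\psi_{t,j}=0$ for all $j\ge m$, then $\partial f^\circ/\partial w_t=0$.

**The oracle.** Before scaling, the allowed variance is $\sigma_0^2=2\ell_0mJ\sigma^2/(L\Delta)$. Put $p=1/(1+\sigma_0^2)$. Attach an independent Bernoulli$(p)$ coin to each pair of a node and an iteration.

Given a query, let $t\ge1$ be the least index such that $w_{t'}=0$ for all $t'\ge t$. If $t\le2J$, let $j\ge1$ be the least index such that $\psi_{t,j'}=0$ for all $j'\ge j$, in the copy of the querying node. If moreover $j\le m$, the oracle multiplies the partial derivative in $\psi_{t,j}$ by the coin divided by $p$. All other partial derivatives are exact.

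Since $\psi_{t,j}=0$, the modified derivative has true value $s_t\,a(\psi_{t,j-1}/s_t)\in[0,1]$, or $0$ when $s_t=0$. The oracle is therefore unbiased, with variance at most $(1-p)/p=\sigma_0^2$.

**Counting iterations.** Let $T_t$ be the iteration at which $w_t$ is first exposed, with $T_0=0$ and $T_t=\infty$ if this never happens. By facts 1 and 3, neither $w_t$ nor any copy of block $t$ is exposed up to iteration $T_{t-1}$. In particular, the coordinates of $w$ are exposed in order.

By fact 2, each node exposes its copy of block $t$ in order, at most one coordinate per call. Up to iteration $T_t$, a query that newly exposes $\psi_{t,j}$ with $j\le m$ must have $w_{t-1}\ne0$ (or $t=1$) and $\psi_{t,j-1}\neq0$ (or $j=1$). The coordinate $\psi_{t,j}$ is then exactly the one that the oracle modifies, so the coin must be $1$. By fact 3, $w_t$ can be exposed only after some node has exposed its $\psi_{t,m}$.

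Hence, if $T_t<\infty$, some node has at least $m$ successful coins strictly between $T_{t-1}$ and $T_t$. In particular, $T_J>mJ$.

Set $D=m/\big(ep(4n)^{1/m}\big)$. Call $t$ *fast* if $T_{t-1}<\infty$ and $T_t-T_{t-1}\le D$. Since $T_{t-1}$ is a stopping time, the coins after it are fresh. A union bound gives
$$
\Pr(t\text{ is fast})\le n\binom{\lfloor D\rfloor}{m}p^m\le n\Big(\frac{eDp}m\Big)^m=\frac14 .
$$
By Markov's inequality, with probability at least $\frac12$, fewer than $J/2$ of the indices $t\le J$ are fast. On this event $T_J>JD/2$.

Consequently, if $T\le\max\{mJ,JD/2\}$, then with probability at least $\frac12$ the output has $\hat w_t=0$ for all $t\ge J$. In that case $\Phi(\hat w)\ge mJ$. Finally,
$$
\frac{JD}2\ge\frac{m^2J^2\sigma^2}{2e\,n^{1/m}L\Delta}.
$$
Substituting $m=\Theta(\kappa)$ and $J=\Theta(\kappa_1)$ proves Theorem 4. ∎

**Proof of Proposition 1.** Use a single copy of $\psi$ and exact gradients. For $i=1,2$, obtain $f^i$ from $f^\circ$ by doubling the terms $c_{t,j}\varphi$ with $j\equiv i\pmod2$ and deleting the other such terms. The average of $f^1$ and $f^2$ is $f^\circ$. Both are $O(1)$-smooth. Their gradients differ by a bounded amount, because $\varphi$ and $\nabla\varphi$ are bounded for $s\le1$.

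For $t\le J$ and $1\le j\le m$, let $Z(t,j)$ consist of the $\psi_{t',j'}$ with $(t',j')\ge(t,j)$ and the $w_{t'}$ with $t'\ge t$. Facts 1–3 hold term by term. At a query vanishing on $Z(t,j)$, they show that the only coordinate of $Z(t,j)$ with a possibly nonzero derivative is $\psi_{t,j}$. Since $a'(0)=0$, this derivative comes only from the term with index $(t,j)$. So $Z(t,j)$ blocks the node with $i\not\equiv j\pmod 2$.

These $mJ$ sets are nested, and the parity of $j$ alternates along them. As in Appendix E, after $R<mJ$ rounds the output vanishes on $Z(J,m)$, and so $\Phi(\hat w)\ge mJ$. Since $mJ=\Theta(\kappa\kappa_1)$, the proposition follows. ∎
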